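# Moving-Average Normalizers for Log-Expectation-Exp Objectives: Stability, Optimal Rates, and Dependence on the Dataset Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Objectives of the form $\log\mathbb E\,e^{\ell}$ arise in contrastive learning, mutual information estimation, tilted risk minimization and distributionally robust optimization. They are commonly minimized by dividing a stochastic gradient of $e^{\ell}$ by a moving average of $e^{\ell}$. The known guarantees for this method have three weaknesses. Their constants are exponential in the range of $\ell$, they need order $n\varepsilon^{-4}$ steps when the objective averages $n$ such terms, and they miss the $\varepsilon^{-2}$ rate on convex problems. We remove all three without changing the method. Let $\kappa$ bound the second moment of the normalized weight $e^\ell/\mathbb E e^\ell$. With one sample per step, the method finds an $\varepsilon$-stationary point in $O(\kappa\varepsilon^{-4}+n\kappa\varepsilon^{-3})$ steps. On convex problems it finds an $\varepsilon$-minimizer in $O(n\kappa\varepsilon^{-2})$ steps. Matching lower bounds show that the term $\kappa\varepsilon^{-4}$ is optimal among zero-respecting algorithms, and that the convex rate for $n=1$ is optimal among all algorithms.

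## 1 Introduction

Many learning problems can be written as

$$\min_{x\in\mathcal X}\ F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\log\mathbb E_{\xi\sim\mathbb P_i}\,e^{\ell_i(x,\xi)}, \tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex. We call the index $i$ an *anchor*. With one anchor, (1) covers tilted empirical risk minimization, KL-regularized robust optimization and the Donsker–Varadhan estimator of mutual information. In contrastive learning every training example is an anchor and $\xi$ is a negative example.

The gradient $\nabla F_i=\mathbb E[e^{\ell_i}\nabla\ell_i]/\mathbb E[e^{\ell_i}]$ is a ratio of expectations, so its mini-batch estimate is biased. A standard remedy is to replace the denominator by an exponential moving average. This device is used in MINE (Belghazi et al., 2018), stochastic TERM (Li et al., 2023), ABSGD (Qi et al., 2023) and SogCLR (Yuan et al., 2022).

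The theory of this method leaves three questions open.

First, must its complexity be exponential in the range of the loss? Existing analyses assume that $\ell_i$ takes values in an interval of length $R$ and bound the moving average by its smallest possible value. Their constants are therefore powers of $e^R$. For cosine similarities at temperature $0.01$, we have $R=200$.

Second, must the dataset size multiply the leading term? The best bound we know for non-convex problems is of order $n\varepsilon^{-4}$ (Wang and Yang, 2022).

Third, does the method reach the rate $\varepsilon^{-2}$ on convex problems? To our knowledge, this rate has only been proved for other algorithms.

Our contributions are as follows.

1. We show that the moving average stabilizes itself. The range of the loss enters our bounds only linearly, through the initialization. The exponential constants are replaced by one factor of the second moment $\kappa$ of the normalized weights.
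2. For smooth non-convex problems we prove the complexity $O(\kappa\varepsilon^{-4}+n\kappa\varepsilon^{-3})$. The proof needs no momentum, variance reduction or second independent sample.
3. For convex Lipschitz problems we prove the complexity $O(n\kappa\varepsilon^{-2})$.
4. We prove lower bounds of order $\kappa\varepsilon^{-4}$ and $\kappa\varepsilon^{-2}$ for the two settings.

Section 2 states the algorithm and reviews earlier work. Sections 3 and 4 give the non-convex and convex guarantees, and Section 5 gives the lower bounds. Full proofs are in the appendices.

## 2 Related Work

### 2.1 The Moving-Average Method

We write $\Pi_{\mathcal X}$ for the Euclidean projection onto $\mathcal X$.

> **Algorithm 1 (Moving-average method).**
> **Parameters:** $\eta>0$, $\gamma\in(0,1)$, $x_1\in\mathcal X$ and $u_{1,1},\dots,u_{1,n}>0$.
> For $t=1,\dots,T$:
> 1. Draw $I_t$ uniformly from $\{1,\dots,n\}$ and $\xi_t\sim\mathbb P_{I_t}$. Let $z_t=e^{\ell_{I_t}(x_t,\xi_t)}$.
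> 2. Set $u_{t+1,I_t}=(1-\gamma)u_{t,I_t}+\gamma z_t$, and $u_{t+1,i}=u_{t,i}$ for $i\ne I_t$.
> 3. Set $r_t=z_t/u_{t+1,I_t}$ and $g_t=r_t\nabla\ell_{I_t}(x_t,\xi_t)$.
> 4. Set $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta g_t)$.

The same sample appears in the numerator and the denominator of $r_t$, as it does in common implementations.

### 2.2 Existing Guarantees

Earlier approaches to (1) fall into four groups.

**(C1) Treating the logarithm as a generic outer function.** For $n=1$, Wang et al. (2017) analyzed the moving average for general compositions and obtained $\varepsilon^{-4}$ for the basic method on convex problems. On non-convex problems, $\varepsilon^{-4}$ was obtained by Ghadimi et al. (2020) with momentum and by T. Chen et al. (2021) without it. For general $n$, Wang and Yang (2022) obtained $n\varepsilon^{-4}$ with momentum, and $n\varepsilon^{-3}$ for a class of convex problems. Applied to (1), these analyses need the Lipschitz and smoothness constants of $\log$ and $\exp$ over the whole range of the loss. Several also decouple the numerator from the denominator. For example, Li et al. (2023) analyze TERM with two independent mini-batches and run it with one.

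**(C2) Reducing the variance.** Jiang et al. (2022) reach $n\varepsilon^{-3}$ by evaluating every sample at two points. This requires smoothness of the sampled functions, and the constants are again exponential in $R$ for (1).

**(C3) Using growing or multilevel batches.** Such estimators control the bias without storing normalizers (Levy et al., 2020; Hu et al., 2021). Their complexity does not involve $n$, but their largest batch grows with the target accuracy.

**(C4) Optimizing a dual variable.** The variational formula for the entropic risk (Ben-Tal and Teboulle, 1986) turns (1) into a joint minimization. Fagan and Iyengar (2018) stabilize the resulting updates, and Gladin et al. (2025) replace the exponential by a softplus. The closest result to our convex theorem is that of Wei et al. (2026). They obtain an $O(T^{-1/2})$ rate for bounded convex losses with a new proximal mirror update of the dual variable.

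We keep the plain update of (C1) and exploit the structure of the logarithm.

### 2.3 Self-Normalized Gradient Methods

A denominator that depends on the current sample also occurs in AdaGrad and Adam. We use two tools from that literature. The first is to compare the denominator with a surrogate that is independent of the current sample (Ward et al., 2019). The second is to bound a self-normalized term by the increment of the logarithm of the moving average, plus the forgetting rate (C. Chen et al., 2022). Lemma 8 gives the forms we need. The new difficulty is that an inaccurate normalizer reweights the anchors, so it changes the objective as well as the step size.

## 3 Convergence on Non-Convex Problems

Define the normalized weight $w_i(x,\xi)=e^{\ell_i(x,\xi)-F_i(x)}$, which has mean one. The following assumptions hold throughout.

**(A1)** Each $F_i$ is finite, and each $\ell_i(\cdot,\xi)$ is $G$-Lipschitz on $\mathbb R^d$.

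**(A2)** $\mathbb E\,w_i(x,\xi)^2\le\kappa$ for all $i$ and all $x\in\mathcal X$.

In this section we also assume:

**(A3)** $\mathcal X=\mathbb R^d$, each $\ell_i(\cdot,\xi)$ is differentiable, each $\nabla F_i$ is $L$-Lipschitz with $L\ge G^2$, and $F(x_1)-\inf F\le\Delta$.

The requirement $L\ge G^2$ is natural, since $L_0$-smooth losses give $L=L_0+G^2$. We measure the initial error of the normalizers on a logarithmic scale:

$$B=1+\max_i|\log u_{1,i}-F_i(x_1)|.$$

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Assume (A1)–(A3), $\gamma\kappa\le c_0$ and $\eta\le c_0\gamma/(nL)$. Then Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|^2\le C\left[\frac{\Delta}{\eta T}+G^2\left(\frac{nB}{\gamma T}+\gamma^2\kappa^2+\frac{\gamma\kappa}{n}\right)\right].$$

**Remark 2.**

(i) If $\mathbb P_i$ is uniform on $m$ items, then $w_i\le m$. So (A2) holds with $\kappa=m$ at every temperature.

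(ii) If the losses lie in an interval of length $R$, then (A2) holds with $\kappa=e^R$, although the best constant can be far smaller. Initializing each $u_{1,i}$ with one sample gives $B\le1+R$.

(iii) The theorem also applies to unbounded losses.

### 3.1 Proof Sketch of Theorem 1

Let $a_i=u_{t,i}e^{-F_i(x_t)}$, so that an exact normalizer has $a_i=1$. The proof has three steps.

First, we control underestimates. A small $a_i$ produces a large weight $r_t$. The resulting long step could make other normalizers too small in turn. However, $\gamma r_t$ is at most the increase of $\log u_{t,i}$ plus $2\gamma$, so a long step also corrects the normalizer that caused it. When $n\eta G^2\le c_0\gamma$, this correction outweighs the damage to all other anchors (Lemma 9).

Second, we expand $1/a_i=1-(a_i-1)+(a_i-1)^2/a_i$ in the mean update. Each $a_i-1$ fluctuates at scale $\sqrt{\gamma\kappa}$. Bounding these errors one at a time would lead to $n\varepsilon^{-4}$. Instead, we track the single vector $\frac1n\sum_i(a_i-1)\nabla F_i$ at a slowly moving reference point. In this vector the fluctuations average out to $G\sqrt{\gamma\kappa/n}$, and the quadratic remainder contributes $G\gamma\kappa$ (Lemmas 10 and 11).

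Third, the remaining error comes from the drift of $x_t$. It is a small multiple of the gradient itself, and the descent inequality absorbs it.

### 3.2 Discussion of Theorem 1

Take $\eta=c_0\gamma/(nL)$ and $\gamma=\frac c\kappa\min\{\varepsilon/G,\ n\varepsilon^2/G^2\}$ with a small absolute constant $c$. Substituting into Theorem 1 gives the following.

**Corollary 3.** *Let $0<\varepsilon\le G$, and let $\tau$ be uniform on $\{1,\dots,T\}$. Then $\mathbb E\|\nabla F(x_\tau)\|^2\le\varepsilon^2$ for*

$$T=O\left(\kappa\,(L\Delta+G^2B)\left(\frac{G^2}{\varepsilon^4}+\frac{nG}{\varepsilon^3}\right)\right).$$

Even with all constants ignored, this improves on $n\varepsilon^{-4}$ by a factor of $\min\{n,1/\varepsilon\}$. For $n\ge1/\varepsilon$ it has the order previously obtained by variance reduction in (C2).

**Remark 4 (Mini-batches).** Using $b$ independent samples for the chosen anchor amounts to running Algorithm 1 on the loss $\log(\frac1b\sum_{l\le b}e^{\ell_i(x,\xi_l)})$. This loss has the same $F_i$ and $G$, and it is convex if $\ell_i$ is. It satisfies (A2) with $1+(\kappa-1)/b$ in place of $\kappa$. Hence all our iteration bounds improve linearly in $b$ for $b\le\kappa$.

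## 4 Convergence on Convex Problems

We now replace (A3) by the following assumption, which requires no smoothness.

**(A4)** $\mathcal X$ has diameter at most $D$, each $\ell_i(\cdot,\xi)$ is convex, and $\nabla\ell_i$ is a measurable subgradient.

Let $x^*$ minimize $F$ on $\mathcal X$. The disagreement between the anchors is

$$H=F(x^*)-\frac1n\sum_i\min_{\mathcal X}F_i .$$

We always have $0\le H\le GD$, and $H=0$ when $n=1$.

**Theorem 5.** *There are absolute constants $c_0,C>0$ with the following property. Assume (A1), (A2), (A4), $\gamma\kappa(1+GD)\le c_0$ and $\eta\le c_0\gamma/(nG^2)$. Then $\bar x=\frac1T\sum_{t\le T}x_t$ satisfies*

$$\mathbb EF(\bar x)-F(x^*)\le C\left[\frac{D^2}{\eta T}+\frac{n(1+GD)(B+GD)}{\gamma T}+(1+H)\gamma\kappa\right].$$

The proof couples the distance to $x^*$ with a potential for $\log u_{t,i}-F_i(x^*)$. In their sum, the first-order effect of an inaccurate normalizer cancels. What remains is a restoring term, which pays for the underestimates in Lemma 9.

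Take the largest allowed $\eta$ and $\gamma=\frac c\kappa\min\{\frac\varepsilon{1+H},\frac1{1+GD}\}$.

**Corollary 6.** *The expected optimality gap is at most $\varepsilon$ for*

$$T=O\left(n\kappa(1+GD)(B+GD)\left(\frac{1+H}{\varepsilon^2}+\frac{1+GD}{\varepsilon}\right)\right).$$

*If $n=1$, $GD\ge1$, $B=O(GD)$ and $\varepsilon\le1/(GD)$, this is $O(\kappa G^2D^2/\varepsilon^2)$.*

## 5 Lower Bounds

An oracle call at $(i,x)$ draws a fresh $\xi$ and returns $\ell_i(x,\xi)$ and $\nabla\ell_i(x,\xi)$. An algorithm is *zero-respecting* if its queries and its output are supported on coordinates in which some earlier gradient was nonzero (Carmon et al., 2020). Algorithm 1 on $\mathbb R^d$ with $x_1=0$ is zero-respecting.

**Theorem 7.** *There is an absolute constant $c>0$ such that the following hold for every $n\ge1$ and $\kappa\ge4$, in a suitable dimension. They hold even if the algorithm is given the values $F_i(x_1)$.*

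*(a) Let $\varepsilon\le c$. There is a problem satisfying (A1)–(A3) with $G=L=\Delta=1$ on which every zero-respecting algorithm needs $c\kappa\varepsilon^{-4}$ calls to output $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$.*

*(b) Let $\varepsilon\le cGD$. Every randomized algorithm with expected optimality gap at most $\varepsilon$ on all problems satisfying (A1), (A2) and (A4) needs $c\kappa G^2D^2\varepsilon^{-2}$ calls.*

By part (a), Corollary 3 has the optimal dependence on $\kappa$ and $\varepsilon$ among zero-respecting algorithms whenever $n\le1/\varepsilon$. By part (b), the last bound of Corollary 6 is minimax optimal up to an absolute constant.

## 6 Conclusions

The complexity of the moving-average method is governed by the second moment of the normalized weights. The method attains the optimal leading term on non-convex problems, where the number of anchors affects only an $\varepsilon^{-3}$ term. It is also minimax optimal on convex problems with one anchor at high accuracy. Our results concern constant parameters, one anchor per step and no momentum. We do not claim that the terms involving $n$ are optimal.

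## Appendix A. Key Lemmas

**Notation.** Let $\beta=\gamma/n$ and $\psi=\gamma\kappa$. Since $\kappa\ge1$, we have $\beta\le\gamma\le\psi\le c_0$. The symbols $C$ and $\lesssim$ denote absolute constants that do not depend on $c_0$, provided $c_0$ is small enough.

We write $\operatorname{avg}_i$ for $\frac1n\sum_i$ and $\mathbb E_t$ for the expectation given the past before step $t$. For a process $X_t$, let $[X]=\frac1T\sum_{t=1}^T\mathbb EX_t$. Because $r_t\le1/\gamma$, each $x_t$ is bounded. Also $u_{t,i}\ge(1-\gamma)^tu_{1,i}$. Together with (A2), these facts make all expectations below finite.

At step $t$, let $a_i=u_{t,i}e^{-F_i(x_t)}$, $s_i=\log a_i$ and $I=I_t$. We split the step into two parts.

- The *visit* replaces $a_I$ by $a_I^+=(1-\gamma)a_I+\gamma w$, where $w=w_I(x_t,\xi_t)$. We set $a_i^+=a_i$ for $i\ne I$. Note that $r_t=w/a_I^+$.
- The *move* multiplies each $a_i^+$ by $e^{\theta_i}$, where $\theta_i=F_i(x_t)-F_i(x_{t+1})$.

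Each $F_i$ is $G$-Lipschitz, and the hypotheses of both theorems imply $\eta G^2\le c_0\beta$. Hence

$$|\theta_i|\le c_0\beta r_t\le c_0. \tag{2}$$

**Lemma 8.** *Let $w>0$ satisfy $\mathbb Ew=1$ and $\mathbb Ew^2\le\kappa$. For $a=e^s$ define*

$$a^+=(1-\gamma)a+\gamma w,\qquad \delta=\log(a^+/a),\qquad r=w/a^+,\qquad j=2+\mathbb E\delta/\gamma .$$

*(i) We have $0\le\gamma r\le\min\{1,\delta+2\gamma\}$. In particular $\delta\ge-2\gamma$, $\mathbb Er\le j$ and $\mathbb E|\delta|\le\gamma(j+2)$.*

*(ii) If $s\ge-3$, then*

$$0\le\gamma(1/a-1)-\mathbb E\delta\lesssim\gamma\psi,\qquad \mathbb E\delta^2\lesssim\gamma\psi,\qquad \mathbb E|r-w/a|\lesssim\psi,\qquad \mathbb Er^2\lesssim\kappa .$$

*(iii) If $s\le-1$, then $j\ge3$, and so $\mathbb E\delta\ge\gamma j/3$.*

*Proof.* (i) We have $\gamma r=1-(1-\gamma)a/a^+\le1$. The inequality $1-x\le-\log x$ gives $\gamma r\le\delta-\log(1-\gamma)\le\delta+2\gamma$.

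(ii) Let $Y=\gamma(w/a-1)\ge-1/2$. Then $\mathbb EY=\gamma(1/a-1)$ and $\mathbb EY^2\lesssim\gamma^2\kappa$. Since $\delta=\log(1+Y)$, we have $Y-Y^2\le\delta\le Y$ and $|\delta|\le2|Y|$. Since $r=(w/a)/(1+Y)$, we have $r\le2w/a$ and $|r-w/a|\le2|Y|w/a$. Taking expectations gives the four bounds.

(iii) The variable $\delta$ decreases in $a$. At $s=-1$, part (ii) gives $j\ge1+e-C\psi\ge3$. ∎

Let $j_i$ be the value of $j$ for anchor $i$ at step $t$. Let $k(s)=\min\{1,(-s-1)_+\}$, which equals $1$ for $s\le-2$ and $0$ for $s\ge-1$. We measure underestimation by

$$J_t=\operatorname{avg}_i k(s_i)j_i,\qquad p_t=\operatorname{avg}_i\mathbf 1\{s_i\le-1/2\}.$$

An anchor with $s_i\ge-3$ has $\mathbb Er\lesssim1$ and $\gamma\mathbb Er^2\lesssim\psi$. An anchor with $s_i<-3$ has $\gamma\mathbb Er^2\le\mathbb Er\le k(s_i)j_i$. Therefore

$$\mathbb E_tr_t\lesssim1+J_t,\qquad \beta(\kappa+\mathbb E_tr_t^2)\lesssim(\psi+J_t)/n. \tag{3}$$

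**Lemma 9.** *We have $[J]\lesssim\psi[p]+B/(\beta T)$.*

*Proof.* Let $K(s)=\int_s^\infty k$. Then $0\le K(s)\le|s|$, and $K'=-k$ is $1$-Lipschitz.

Consider a visit to an anchor in state $s$, and the remainder $K(s+\delta)-K(s)+k(s)\delta$. There are three cases.

- If $s>-1/2$, the remainder is zero, because $\delta\ge-2\gamma$.
- If $-3\le s\le-1/2$, it is at most $\delta^2/2$.
- If $s<-3$, it is at most $(s+\delta+2)_+^2/2$, because $K$ is affine on $(-\infty,-2]$. Since $s+\delta=\log a^+$ increases in $s$, this is at most the value of $\delta^2/2$ at $s=-3$.

By Lemma 8(ii) and (iii), the visit changes $\operatorname{avg}_iK(s_i)$ by at most $-\beta J_t/3+C\beta\psi p_t$ in conditional expectation.

Now consider the move. By (2), an anchor with $s_i>-1/2$ stays in the region where $K=0$. For any other anchor, the move increases $K$ by at most $(k(s_i)+2\gamma)|\theta_i|+\theta_i^2/2$. The expected increase of the average is thus at most

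$$c_0\beta\big(\operatorname{avg}_ik(s_i)+2\gamma p_t\big)\mathbb E_tr_t+c_0^2\beta^2p_t\,\mathbb E_tr_t^2\ \lesssim\ c_0\beta(J_t+\psi p_t).$$

Here we used (3) and $\operatorname{avg}_ik(s_i)\le\min\{1,J_t\}$.

For small $c_0$, the total drift is at most $-\beta J_t/4+C\beta\psi p_t$. The potential is nonnegative and starts below $B$. Summing over $t$ proves the lemma. ∎

## Appendix B. Proof of Theorem 1

Let $b_t=\mathbb E_tg_t$ and $q_t=\min\{1,\|b_t\|/G\}$. By (3), $\|b_t\|\lesssim G(1+J_t)$, so

$$\|b_t\|/G\lesssim q_t+J_t. \tag{4}$$

Let $\phi$ be the Huber function, with $\phi(z)=z^2/2$ for $|z|\le1$ and $\phi(z)=|z|-1/2$ otherwise. Define a reference point by $y_1=x_1$ and

$$h_t=\frac LG(x_t-y_t),\qquad \bar h_t=\frac{h_t}{\max\{1,\|h_t\|\}},\qquad y_{t+1}=y_t+\frac{\beta G}{L}\bar h_t .$$

**Lemma 10.** *We have $[\|\bar h\|^2]\lesssim c_0^2[q^2]+[J]+\psi/n$.*

*Proof.* We have $h_{t+1}=h_t-\beta\bar h_t-(\eta L/G)g_t$ and $\eta L\le c_0\beta$. The function $h\mapsto\phi(\|h\|)$ has the $1$-Lipschitz gradient $\bar h$. Hence

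$$\mathbb E_t\phi(\|h_{t+1}\|)-\phi(\|h_t\|)\le-(\beta-\beta^2)\|\bar h_t\|^2+c_0\beta\|\bar h_t\|\frac{\|b_t\|}G+\beta^2\mathbb E_tr_t^2 .$$

By (3), (4), the bound $\|\bar h_t\|\le1$ and Young's inequality, the right side is at most

$$-\tfrac\beta2\|\bar h_t\|^2+C\beta\,(c_0^2q_t^2+J_t+\psi/n).$$

Sum over $t$ and use $h_1=0$. ∎

Next define

$$e_t=\frac1G\operatorname{avg}_i(a_i-1)\nabla F_i(y_t),\qquad S_t=\operatorname{avg}_i\phi(a_i-1),$$

$$v_t=(e_t,S_t)\in\mathbb R^{d+1},\qquad V_t=\frac{\|v_t\|^2}{1+\|v_t\|^2}.$$

The definitions give

$$\operatorname{avg}_ia_i\lesssim1+S_t,\qquad p_t\lesssim\min\{1,S_t\}\lesssim\sqrt{V_t}. \tag{5}$$

**Lemma 11.** *We have $[V]\lesssim B/(\beta T)+\psi^2+\psi/n+c_0^2[q^2]+[J]+[\|\bar h\|^2]$.*

*Proof.* The vector $v_t$ changes through the visit, the move and the update of $y_t$. We bound the mean of each change, and then the second moment of their sum.

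*The visit.* We have $a_I^+-1=(1-\gamma)(a_I-1)+\gamma(w-1)$. So the mean change of $e_t$ is exactly $-\beta e_t$. The function $\phi$ is convex and $1$-smooth with $\phi(0)=0$, so

$$\mathbb E\,\phi(a^+-1)\le(1-\gamma)\phi(a-1)+\gamma^2\kappa/2 .$$

Thus the mean change of $S_t$ is at most $-\beta S_t+\beta\psi$.

*The move.* Let $f(a)$ be either $a-1$ or $\phi(a-1)$. In both cases $|f'|\le1$, and $a\mapsto af'(a)$ is $3$-Lipschitz on $(0,\infty)$. Integrating the derivative of $\theta\mapsto f(a_i^+e^\theta)$ gives

$$\big|f(a_i^+e^{\theta_i})-f(a_i^+)-a_if'(a_i)\theta_i\big|\lesssim|a_i^+-a_i||\theta_i|+a_i\theta_i^2. \tag{6}$$

By (2) and (5), the right side has average over $i$ at most $\beta^2(w+a_I)r_t+C(1+S_t)\beta^2r_t^2$. We have $a_Ir_t\le2w$ and $wr_t\le w^2+r_t^2$. By (3), the conditional mean of this average is therefore at most $C\beta(1+S_t)(\psi+J_t)$.

For the linear term in (6), the smoothness of $F_i$ together with (3) and (4) gives

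$$|\mathbb E_t\theta_i|\le\eta G\|b_t\|+\tfrac12L\eta^2G^2\,\mathbb E_tr_t^2\lesssim\beta(c_0q_t+J_t+\psi).$$

The coefficients $a_if'(a_i)$ and the vectors $\nabla F_i(y_t)$ are determined by the past, and $\|\nabla F_i\|\le G$. So the mean change of $v_t$ in the move has norm at most $C\beta(1+S_t)(c_0q_t+J_t+\psi)$.

*The reference point.* We have $\|\nabla F_i(y_{t+1})-\nabla F_i(y_t)\|\le\beta G\|\bar h_t\|$. This changes $e_t$ by at most $C\beta\|\bar h_t\|(1+S_t+\beta w)$.

Since $S_t\ge0$, the three estimates combine to give

$$\langle v_t,\mathbb E_tv_{t+1}-v_t\rangle\le-\beta\|v_t\|^2+C\beta\|v_t\|(1+S_t)\big(\psi+c_0q_t+J_t+\|\bar h_t\|\big). \tag{7}$$

*The second moment.* Up to constants, the three changes have norm at most $\beta|w-a_I|$, $(1+S_t+\beta w)\beta r_t$ and $\beta(1+S_t+\beta w)$. Using $\beta r_t\le1$, we get

$$\|v_{t+1}-v_t\|\lesssim\beta|a_I-1|+\beta(1+S_t)(1+w+r_t).$$

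Moreover $\operatorname{avg}_i(a_i-1)^2\lesssim1+\operatorname{avg}_i\phi(a_i-1)^2\le1+nS_t^2$. With (3) and $n\beta=\gamma$, this yields

$$\mathbb E_t\|v_{t+1}-v_t\|^2\lesssim\beta\gamma S_t^2+\beta(1+S_t)^2(\psi/n+J_t). \tag{8}$$

*The potential.* Let $U_t=\log(1+\|v_t\|^2)$. By concavity of the logarithm, (7) and (8),

$$\begin{aligned}
\mathbb E_tU_{t+1}-U_t&\le\frac{2\langle v_t,\mathbb E_tv_{t+1}-v_t\rangle+\mathbb E_t\|v_{t+1}-v_t\|^2}{1+\|v_t\|^2}\\
&\le\beta\Big(-2V_t+C\sqrt{V_t}\,(\psi+c_0q_t+J_t+\|\bar h_t\|)+C\gamma V_t+C(\psi/n+J_t)\Big)\\
&\le-\beta V_t+C\beta\big(\psi^2+\psi/n+c_0^2q_t^2+J_t+\|\bar h_t\|^2\big).
\end{aligned}$$

The last line uses $V_t\le1$ for the term in $J_t$, Young's inequality for the other products, and $\gamma\le c_0$. Finally $U_t\ge0$, and $U_1\lesssim B$ because $\|v_1\|\lesssim e^B$. Summing over $t$ proves the lemma. ∎

**Lemma 12.** *We have $\|b_t-\nabla F(x_t)\|\lesssim G(\psi+J_t+\sqrt{V_t}+\|\bar h_t\|)$.*

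*Proof.* If $\|v_t\|\ge1$, then $V_t\ge1/2$, and the claim follows from $\|b_t\|\lesssim G(1+J_t)$. So suppose that $\|v_t\|<1$.

Dominated convergence gives $\nabla F_i=\mathbb E[w_i\nabla\ell_i]$. If $s_i\ge-3$, Lemma 8(ii) shows that $\mathbb E[r\nabla\ell_i]$ is within $CG\psi$ of $\nabla F_i(x_t)/a_i$. In this case we also have

$$|1/a_i-(2-a_i)|=(a_i-1)^2/a_i\lesssim\phi(a_i-1).$$

If $s_i<-3$, then $\|\mathbb E[r\nabla\ell_i]-(2-a_i)\nabla F_i(x_t)\|\le G(j_i+2)\lesssim Gk(s_i)j_i$. Averaging over $i$ gives

$$\big\|b_t-\nabla F(x_t)+\operatorname{avg}_i(a_i-1)\nabla F_i(x_t)\big\|\lesssim G(\psi+S_t+J_t).$$

Now $\|\nabla F_i(x_t)-\nabla F_i(y_t)\|\le G\min\{\|h_t\|,2\}\le2G\|\bar h_t\|$, and $\operatorname{avg}_i|a_i-1|\le3/2$. So the average inside the norm is within $3G\|\bar h_t\|$ of $Ge_t$. Finally, $\|e_t\|+S_t\lesssim\sqrt{V_t}$ because $\|v_t\|<1$. ∎

**Proof of Theorem 1.** Let

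$$\mathcal E_t=J_t+V_t+\|\bar h_t\|^2,\qquad \omega=\frac B{\beta T}+\psi^2+\frac\psi n,\qquad \Gamma=[\|\nabla F(x)\|^2].$$

Lemma 9, (5) and Jensen's inequality give $[J]\lesssim\omega+\psi\sqrt{[\mathcal E]}$. Substituting this into Lemmas 10 and 11 yields

$$[\mathcal E]\lesssim\omega+c_0^2[q^2]+\psi\sqrt{[\mathcal E]}.$$

By Young's inequality, $[\mathcal E]\lesssim\omega+c_0^2[q^2]$.

Since $q_t\le1$, Lemma 12 implies $q_t^2\lesssim\|\nabla F(x_t)\|^2/G^2+\psi^2+\mathcal E_t$. For small $c_0$ we conclude that

$$[\mathcal E]\lesssim\omega+c_0^2\Gamma/G^2. \tag{9}$$

Next apply the descent lemma, Lemma 12 and (3). We use $\|\nabla F\|\le G$ for the term in $J_t$ and Young's inequality for the others. This gives

$$\begin{aligned}
\mathbb E_tF(x_{t+1})&\le F(x_t)-\eta\langle\nabla F(x_t),b_t\rangle+\tfrac12L\eta^2G^2\,\mathbb E_tr_t^2\\
&\le F(x_t)-\tfrac\eta2\|\nabla F(x_t)\|^2+C\eta G^2(\psi^2+\psi/n+\mathcal E_t).
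\end{aligned}$$

Summing over $t$ and using (9), we obtain $\Gamma\lesssim\Delta/(\eta T)+G^2\omega+c_0^2\Gamma$. For small $c_0$, the last term is absorbed by the left side. ∎

## Appendix C. Proof of Theorem 5

Let $M=GD$. At step $t$ define

$$f_i=F_i(x_t)-F_i(x^*),\qquad m_i=\log u_{t,i}-F_i(x^*)=f_i+s_i .$$

Then $|f_i|\le M$. A visit to anchor $i$ adds $\delta$ to $m_i$, and the move leaves $m_i$ unchanged.

Let $P(m)=(M+1)^2\phi(m/(M+1))$. Its derivative $\bar m=P'(m)$ is $m$ clipped to $[-M-1,M+1]$. We use the potential

$$Q_t=\frac{\|x_t-x^*\|^2}{2\eta}+\frac1\beta\operatorname{avg}_iP(m_i).$$

Since the projection is nonexpansive,

$$\mathbb E_tQ_{t+1}-Q_t\le\operatorname{avg}_iA_i+\tfrac12\eta G^2\,\mathbb E_tr_t^2, \tag{10}$$

where

$$A_i=-\mathbb E\langle r\nabla\ell_i(x_t,\xi),x_t-x^*\rangle+\frac1\gamma\mathbb E\big[P(m_i+\delta)-P(m_i)\big].$$

We claim that

$$A_i\le-f_i-\tfrac14\mathbf 1\{s_i\le-1/2\}+C\psi(1+|f_i|)+C(1+M)k(s_i)j_i. \tag{11}$$

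**Case $s_i<-3$.** Lemma 8(i) gives $A_i\le Mj_i+(M+1)(j_i+2)$. Since $k(s_i)=1$, $j_i\ge3$ and $|f_i|\le M$, the claim follows.

**Case $s_i\ge-3$.** Let $w=w_i(x_t,\xi)$ and $w^*=w_i(x^*,\xi)$. Convexity and the inequality $\log z\ge1-1/z$ give

$$\langle r\nabla\ell_i,x_t-x^*\rangle\ge r\Big(f_i+\log\frac w{w^*}\Big)\ge rf_i+r-\frac{w^*}{a_i^+}\ge rf_i+r-\frac{w^*}{(1-\gamma)a_i}.$$

We have $\mathbb Ew^*=1$, and $|\mathbb Er-1/a_i|\lesssim\psi$ by Lemma 8(ii). So the expectation of the right side is at least $f_i/a_i-C\psi(1+|f_i|)$.

The function $P$ is $1$-smooth, and $\bar m_i\ge-|f_i|-3$. The two-sided bound on $\mathbb E\delta$ in Lemma 8(ii) therefore gives

$$\frac1\gamma\mathbb E\big[P(m_i+\delta)-P(m_i)\big]\le\bar m_i(1/a_i-1)+C\psi(1+|f_i|).$$

Combining the two estimates,

$$A_i\le-f_i+(\bar m_i-f_i)(e^{-s_i}-1)+C\psi(1+|f_i|).$$

The number $\bar m_i-f_i$ has the sign of $s_i$ and magnitude at least $\min\{|s_i|,1\}$. Hence the middle term is nonpositive, and it is at most $-1/4$ when $s_i\le-1/2$. This proves (11).

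Let $\Lambda_t=\operatorname{avg}_if_i=F(x_t)-F(x^*)$. Since $f_i\ge\min_{\mathcal X}F_i-F_i(x^*)$, we have $\operatorname{avg}_i|f_i|\le\Lambda_t+2H$. By (3), (10) and (11),

$$\mathbb E_tQ_{t+1}-Q_t\le-\tfrac12\Lambda_t-\tfrac14p_t+C(1+H)\psi+C(1+M)J_t .$$

Sum over $t$ and apply Lemma 9:

$$\tfrac12[\Lambda]+\tfrac14[p]\le\frac{Q_1}T+C(1+H)\psi+C(1+M)\Big(\psi[p]+\frac B{\beta T}\Big).$$

Since $(1+M)\psi\le c_0$, the term in $[p]$ on the right is absorbed by the left side. Also

$$Q_1\le\frac{D^2}{2\eta}+\frac{(M+1)(B+M)}{\beta}.$$

The function $F$ is convex by Hölder's inequality, so $\mathbb EF(\bar x)-F(x^*)\le[\Lambda]$. ∎

## Appendix D. Proof of Theorem 7

We take all anchors identical and $x_1=0$.

**Part (a).** In this part, subscripts on $x$ denote coordinates. Let

$$\Psi(z)=\mathbf 1\{z>1/2\}\exp\big(1-(2z-1)^{-2}\big),\qquad \Phi(z)=\sqrt e\int_{-\infty}^ze^{-t^2/2}dt .$$

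With the convention $x_0=1$, define on $\mathbb R^N$

$$\chi(x)=\sum_{l=1}^N\big[\Psi(-x_{l-1})\Phi(-x_l)-\Psi(x_{l-1})\Phi(x_l)\big].$$

This is the function of Carmon et al. (2020). We use the following known properties (see also Arjevani et al., 2023, Lemma 2):

- $\chi(0)-\inf\chi\le12N$;
- $\nabla\chi$ is $152$-Lipschitz and $\|\nabla\chi\|\le23\sqrt N$;
- $\|\nabla\chi(x)\|>1$ whenever $x_N=0$.

As in Arjevani et al. (2023), new coordinates will be revealed only on a rare event. Here the rare event carries a large weight and a bounded gradient.

Fix a smooth function $\zeta$ with $\zeta(0)=1$ and $\zeta=0$ on $[1/8,\infty)$. Let

$$\rho(x)=-\sqrt e\sum_{l=1}^N\Psi(|x_{l-1}|)\,x_l\,\zeta(x_l^2+\dots+x_N^2).$$

The $l$-th summand is supported where $|x_{l-1}|\ge1/2$ and $x_l^2+\dots+x_N^2\le1/8$. These sets are disjoint, so $|\rho|$ and $\|\nabla\rho\|$ are bounded by absolute constants. Direct differentiation gives

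$$\partial_l\chi(x)=\partial_l\rho(x)=-\sqrt e\,\Psi(|x_{l-1}|)\qquad\text{whenever }x_l=\dots=x_N=0. \tag{12}$$

Set $\sigma=304\varepsilon$ and $N=\lfloor(200\varepsilon)^{-2}\rfloor$, and define

$$F(x)=\frac{\sigma^2}{152}\chi(x/\sigma),\qquad \tilde\rho(x)=\frac{\sigma^2}{152}\rho(x/\sigma).$$

Then $F$ is $1$-smooth and $\frac14$-Lipschitz, and $F(0)-\inf F\le1$. Moreover $\|\nabla F(x)\|>2\varepsilon$ whenever $x_N=0$. For an absolute constant $C_1$, we have $|\tilde\rho|\le C_1\varepsilon^2$ and $\|\nabla\tilde\rho\|\le C_1\varepsilon$.

Let $\mu=4C_1\varepsilon$, $\pi=8\mu^2/\kappa$ and $\alpha(x)=1-(1-\mu)e^{-\tilde\rho(x)}$. For small $\varepsilon$, we have $\mu/2\le\alpha\le2\mu$ and $\pi\le1/2$. Let $\xi$ be Bernoulli with mean $\pi$, and set

$$\ell(x,0)=F(x)-\tilde\rho(x)+\log\frac{1-\mu}{1-\pi},\qquad \ell(x,1)=F(x)+\log\frac{\alpha(x)}\pi .$$

Then $\log\mathbb Ee^{\ell}=F$. Both losses are $1$-Lipschitz, because $\|\nabla\log\alpha\|\le2C_1\varepsilon/\mu=1/2$. Also

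$$\mathbb Ew^2=\frac{(1-\alpha)^2}{1-\pi}+\frac{\alpha^2}\pi\le2+\frac\kappa2\le\kappa .$$

So (A1)–(A3) hold.

Suppose that a query is supported on the first $l$ coordinates. By (12), the returned gradient is supported on the first $l$ coordinates if $\xi=0$, and on the first $l+1$ if $\xi=1$. The output therefore has $\hat x_N=0$ unless $\xi=1$ occurs at least $N$ times.

If $T\le N/(2\pi)$, Markov's inequality shows that $\hat x_N=0$ with probability at least $1/2$. Then $\mathbb E\|\nabla F(\hat x)\|>\varepsilon$. Since $N/\pi$ has order $\kappa\varepsilon^{-4}$, part (a) follows.

**Part (b).** Let $\mathcal X$ be the ball of diameter $D$ centered at the origin. We use the classical lower bound for non-smooth convex optimization (Nemirovsky and Yudin, 1983; see Garg et al., 2021, for randomized algorithms). It states that, when $GD/\varepsilon'$ exceeds an absolute constant, there is a dimension with the following property. Any randomized algorithm that finds an $\varepsilon'$-minimizer on $\mathcal X$ of every convex $G$-Lipschitz function, with probability at least $2/3$, needs $\Omega(G^2D^2/\varepsilon'^2)$ value and subgradient queries.

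Given such a function $f$, use one query to normalize it so that $f(0)=0$. Let $\xi$ be Bernoulli with mean $1/\kappa$, and set

$$\ell(x,1)=f(x)+\log\kappa,\qquad \ell(x,0)=-GD+\log\min\{\varepsilon,1\}.$$

On $\mathcal X$ we have $f\ge-GD$, so $f\le F\le f+\varepsilon$ and $w\le\kappa$. Thus (A1), (A2) and (A4) hold, and $F(0)$ does not depend on $f$.

Take an algorithm for (1) with $T$ calls and expected gap at most $\varepsilon$. We simulate it by querying $f$ only when $\xi=1$. By Markov's inequality, each of the following holds with probability at least $5/6$:

- the output is a $7\varepsilon$-minimizer of $f$;
- the simulation makes at most $6T/\kappa$ queries.

Stopping the simulation at this budget gives an algorithm for $f$ that succeeds with probability at least $2/3$. Hence $1+6T/\kappa=\Omega(G^2D^2/\varepsilon^2)$, which proves part (b). ∎
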